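# Convergence and Non-Convergence of the Iterates of Hybrid Inexact BCD in Hyperspectral Super-Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid inexact block coordinate descent (HiBCD) scheme of Wu, Wai and Ma updates one factor of a coupled matrix factorization by a fast proximal gradient (FPG) step, and the other by a Frank-Wolfe (FW) step. Its limit points are known to be stationary. This paper asks whether the image it computes converges. We show that the answer depends on the box constraint of the FPG block. Unless that constraint is active infinitely often, the iterates have finite length and converge, linearly so at a regular limit for almost all data. This holds even for scenes with pure pixels, where FW ordinarily zigzags. When the box stays active, the image can oscillate forever among global minimizers. This happens on an open set of data and starting points, for every extrapolation sequence, and even with exact line search. The same construction shows that the classical FW method with its standard closed-loop step size can fail to converge on a convex quadratic over a polytope in $\mathbb R^4$.

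## 1 Introduction

Suppose that an image $X$ is observed through a spectrally decimated copy $Y_{\rm M}\approx FX$ and a spatially decimated copy $Y_{\rm H}\approx XG$. Coupled structured matrix factorization (CoSMF) estimates it as $X=AS$ by solving

$$\min_{A\in\mathcal A,\,S\in\mathcal S}\ f(A,S):=\tfrac12\|Y_{\rm M}-FAS\|^2+\tfrac12\|Y_{\rm H}-ASG\|^2. \tag{1}$$

Wu, Wai and Ma [1] proposed HiBCD for this problem. Its default form alternates an FPG step on the endmember matrix $A$ with an FW step on the abundance matrix $S$. They proved that every limit point is stationary.

In hyperspectral super-resolution there are fewer observations than entries of $X$, and a continuum of different images may fit the data equally well. Stationarity of limit points therefore leaves a basic question open: *does the image $X^k=A^kS^k$ settle, or does it keep depending on when we stop?* For proximal schemes such questions are answered by the Łojasiewicz inequality [2], [3]. That argument proves that the iterates have finite length, whereas FW iterates that approach the boundary typically have infinite length.

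We give two answers.

The first is positive. The simplex spanned by the endmembers can be enlarged without changing the product $AS$. Because of this, any force that presses $S$ against its boundary is also felt by $A$. As long as $A$ is free to yield, the FW block does not zigzag, and HiBCD converges.

The second is negative. If some entries of $A$ are held at the bounds of the box, the FW step sizes may sum to infinity. We construct an instance in which the iterates use this unlimited travel to run around a hysteresis loop. The instance has five pixels and persists under small perturbations of the data. A simpler version of it gives a convex quadratic on which the classical FW method does not converge.

Sections 2 and 3 give the background and review earlier work. Section 4 proves the positive result and Section 5 the negative ones. Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

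The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Matrix inequalities are entrywise. We write $\mathbf 1$ for an all-one vector, $e_i$ for a unit vector, $\mathcal U^N$ for the unit simplex, and $a\wedge b$ for $\min\{a,b\}$. The matrix $[U;T]$ is $U$ stacked above $T$. The normal cone of a convex set $\mathcal C$ at $x$ is $\mathcal N_{\mathcal C}(x)$.

### 2.2 Two Known Facts

The first fact is a special case of the nonsmooth Łojasiewicz inequality.

**Fact 1** ([4, Theorem 3.1]). *Let $f$ be a polynomial, $\mathcal C$ a polyhedron, and $m(x)={\rm dist}(0,\nabla f(x)+\mathcal N_{\mathcal C}(x))$. If $m(\bar x)=0$, there are $\theta\in[\frac12,1)$ and $C>0$ such that*

$$|f(x)-f(\bar x)|^\theta\le C\,m(x)\quad\text{for all }x\in\mathcal C\text{ near }\bar x. \tag{2}$$

**Fact 2** ([5, Theorem 6.6]). *Let $\mathcal M$ be a smooth submanifold of $\mathbb R^n$. For almost every $y\in\mathbb R^n$, the function $\|\cdot-y\|^2$ has no degenerate critical point on $\mathcal M$.*

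## 3 Problem Statement

### 3.1 Model and Algorithm

We have $F\in\mathbb R^{M_{\rm M}\times M}$, $G\in\mathbb R^{L\times L_{\rm H}}$, $\mathcal A=[0,1]^{M\times N}$ and $\mathcal S\subset\mathbb R^{N\times L}$. Two choices of $\mathcal S$ appear in [1]:

- In *plain CoSMF*, each column of $S$ lies in $\mathcal U^N$.
- In *nuclear norm constrained (NNC) CoSMF*, row $i$ of $S$, folded into a matrix, has nuclear norm at most $\tau_i>0$.

Starting from a feasible $(A^0,S^0)$, with $A^{-1}=A^0$, HiBCD computes

$$\begin{aligned}
A^k_{\sf ex}&=A^k+\alpha_k(A^k-A^{k-1}),\\
A^{k+1}&={\rm proj}_{\mathcal A}\big(A^k_{\sf ex}-\beta_k^{-1}\nabla_Af(A^k_{\sf ex},S^k)\big),\\
S^{k+1}&=S^k+\gamma_kD^k .
\end{aligned}\tag{3}$$

Here $\alpha_k\in[0,1]$, and $S^k+D^k$ is a minimizer of $\langle\nabla_Sf(A^{k+1},S^k),\cdot\rangle$ over $\mathcal S$, returned by a linear optimization (LO) oracle. With $g_k=-\langle\nabla_Sf(A^{k+1},S^k),D^k\rangle$, the step-size rules are

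$$\beta_k=\max\big\{\delta_A,\ \lambda_{\max}\big(\lambda_{\max}(FF^\top)S^k(S^k)^\top+S^kG(S^kG)^\top\big)\big\},$$

$$\gamma_k=1\wedge\frac{g_k}{\|FA^{k+1}D^k\|^2+\|A^{k+1}D^kG\|^2+\delta_S\|D^k\|^2},\tag{4}$$

with $\gamma_k=0$ if $g_k=0$. The number $\beta_k$ is a Lipschitz constant of $\nabla_Af(\cdot,S^k)$. Taking $\delta_S=0$ gives exact line search.

Stationarity is measured by the FW gap $g(x)=\max_{y\in\mathcal A\times\mathcal S}\langle\nabla f(x),x-y\rangle$. The analysis in [1] uses the following condition.

**Assumption 1.** *We have $\delta_A,\delta_S>0$, and there is $\bar\alpha\in[0,1)$ with $\beta_k\alpha_k^2\le\bar\alpha^2\beta_{k-1}$ for all $k\ge1$.*

### 3.2 State of the Art

Under Assumption 1, [1, Theorem 1] gives stationarity of limit points and $\min_{k\le K}g(A^k,S^k)=O(K^{-1/2})$. When both blocks use FPG steps, Xu and Yin [2] prove convergence of the whole sequence under suitable conditions on the extrapolation.

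For convex problems, FW is sublinear in general when the solution is on the boundary [6]. It is linear for strongly convex objectives with an interior solution [7], and for linear systems under a Slater condition [8]. On the boundary, linear rates over polytopes and spectrahedra are obtained by modifying the method, for example with away steps; see [9] and the recent work [10]. Our positive result leaves the FW step unchanged. It is closest to [8], with the ambiguity of the factorization supplying the Slater direction.

The closest negative result is due to Bolte, Combettes and Pauwels [11]. They showed that FW iterates can fail to converge for smooth convex objectives, under several step-size rules and regardless of how the oracle breaks ties. Their objectives are obtained by interpolating infinitely many prescribed level sets. We know of no earlier example with a polynomial objective that does not rely on tie-breaking.

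## 4 Convergence without Saturation

Call $A\in\mathcal A$ *unsaturated* if $0<A<1$ in the plain case, or if $A<1$ in the NNC case. For plain CoSMF, call $(A,S)$ *regular* if $A$ is unsaturated, $[A;\mathbf 1^\top]$ and $SG$ have rank $N$, and $[FA;\mathbf 1^\top]$ has full rank. Neither notion requires $S$ to be interior.

**Theorem 1.** *Consider plain or NNC CoSMF under Assumption 1. Suppose that $A^k$ is unsaturated for all large $k$, or that $\{A^k\}$ has an unsaturated limit point. Then the following hold.*

1. *The iterates converge to a stationary point, and*
$$\sum_{k\ge0}\big(\|A^{k+1}-A^k\|+\|S^{k+1}-S^k\|+g(A^k,S^k)\big)<\infty.$$
*In particular, $\min_{k\le K}g(A^k,S^k)=o(1/K)$.*
2. *For plain CoSMF there is a null set $\mathcal Z$, depending only on $F,G,N$, with the following property. If the limit is regular, and either it fits the data exactly or $(Y_{\rm M},Y_{\rm H})\notin\mathcal Z$, then the convergence is R-linear.*

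*Moreover, let $x^\star$ be a global minimizer with unsaturated endmember matrix. For all starting points close enough to $x^\star$, the hypothesis holds and the limit is a global minimizer in any prescribed neighborhood of $x^\star$.*

**Remark 1.** Consider plain CoSMF with $S^0>0$ and $\gamma_k<1$ for all $k$. Then $S^k\ge\prod_{j<k}(1-\gamma_j)S^0$. Suppose that $S^k$ tends to a matrix that has a zero entry and is not a vertex of $\mathcal S$. Then $\sum_k\gamma_k=\infty$, and $\|D^k\|$ is bounded away from zero for large $k$, so the path has infinite length. This is the zigzag phenomenon of [6].

Thus, if $A$ is fixed at the true endmembers, FW cannot approach true abundances of this kind at a linear rate. Theorem 1 shows that letting $A$ move restores a linear rate near any regular noiseless ground truth. It also shows the price: under its hypothesis, such a run ends with strictly positive abundances unless it ends at a vertex.

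### 4.1 Proof of Theorem 1

Below, $c$ and $C$ denote positive constants independent of $k$. We apply Fact 1 on $\mathcal C=\mathcal A\times{\rm aff}\,\mathcal S$, so the inequality constraints on $S$ are dropped. Let $\Pi$ be the orthogonal projector onto the subspace parallel to ${\rm aff}\,\mathcal S$, and define

$$m_A={\rm dist}\big(0,\nabla_Af+\mathcal N_{\mathcal A}(A)\big),\qquad g_S=\max_{S'\in\mathcal S}\langle\nabla_Sf,S-S'\rangle .$$

Then $m\le m_A+\|\Pi\nabla_Sf\|$.

**Step 1: Bounding the Gradient.** The gap $g_S$ alone does not control $\Pi\nabla_Sf$ near the boundary of $\mathcal S$. Together with $m_A$, it does.

**Lemma 1.** *There is a constant $C$ such that $m\le C(m_A+g_S)$ at every feasible $(A,S)$ with unsaturated $A$.*

*Proof:* In the plain case let $S^\circ=\mathbf 1\mathbf 1^\top/N\in\mathcal S$ and $\tilde A=A(I-\mathbf 1\mathbf 1^\top/N)$. In the NNC case let $S^\circ=0$ and $\tilde A=A$. In both cases $\tilde AS=A(S-S^\circ)$. Since $f$ depends only on $AS$, this gives

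$$\langle\nabla_Af,\tilde A\rangle=\langle\nabla_Sf,S-S^\circ\rangle .$$

The set $\mathcal S$ contains a ball of ${\rm aff}\,\mathcal S$ with center $S^\circ$ and some radius $\varrho>0$. Hence

$$\varrho\|\Pi\nabla_Sf\|\le\max_{S'\in\mathcal S}\langle\nabla_Sf,S^\circ-S'\rangle=g_S-\langle\nabla_Af,\tilde A\rangle .$$

As $A$ is unsaturated, $A+t\tilde A\in\mathcal A$ for small $t>0$. Thus $\langle Z,\tilde A\rangle\le0$ for every $Z\in\mathcal N_{\mathcal A}(A)$, and so $-\langle\nabla_Af,\tilde A\rangle\le m_A\|\tilde A\|\le m_A\sqrt{MN}$. ∎

**Step 2: One-Step Progress.** Put

$$x^k=(A^{k+1},S^k),\quad a_k=\|A^k-A^{k-1}\|,\quad \xi_k=a_{k+1}+\|S^{k+1}-S^k\|+g_k,$$

with $\xi_{-1}=0$. Since $f$ is convex in $A$, the standard FPG estimate [1, Lemma 1] reads

$$f(A^{k+1},S^k)+\tfrac{\beta_k}2a_{k+1}^2\le f(A^k,S^k)+\tfrac{\beta_k\alpha_k^2}2a_k^2. \tag{5}$$

By (4), the FW step decreases $f$ by at least $\gamma_kg_k/2$, and $\gamma_kg_k\ge\delta_S\|S^{k+1}-S^k\|^2$. Also $\gamma_k\ge cg_k$, since both the numerator and the denominator in (4) are bounded. By Assumption 1, the quantity $\Phi_k=f(x^k)+\beta_ka_{k+1}^2/2$ therefore satisfies

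$$\Phi_k-\Phi_{k+1}\ge c\,\xi_k^2. \tag{6}$$

In particular, $\xi_k\to0$.

The projection in (3) gives $\beta_k(A^k_{\sf ex}-A^{k+1})-\nabla_Af(A^k_{\sf ex},S^k)\in\mathcal N_{\mathcal A}(A^{k+1})$. Hence $m_A(x^k)\le2\beta_k(a_{k+1}+a_k)$. The $\beta_k$ are bounded and $g_S(x^k)=g_k$, so Lemma 1 yields

$$m(x^k)\le C(\xi_k+\xi_{k-1})\quad\text{whenever }A^{k+1}\text{ is unsaturated}. \tag{7}$$

**Step 3: Summation.** We now follow the usual Łojasiewicz argument [2], [3]. By hypothesis, $\{x^k\}$ has a limit point $\bar x$ with a neighborhood $\mathcal O$ in which (7) holds for all large $k$. Since $m$ is lower semicontinuous, $m(\bar x)=0$. Shrink $\mathcal O$ so that (2) holds there.

The numbers $\Delta_k=\Phi_k-f(\bar x)$ decrease to zero. For large $k$ with $x^k\in\mathcal O$, (2), (7) and $2\theta\ge1$ give

$$\Delta_k^\theta\le|f(x^k)-f(\bar x)|^\theta+Ca_{k+1}^{2\theta}\le C(\xi_k+\xi_{k-1}). \tag{8}$$

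By (6), (8) and the concavity of $t^{1-\theta}$,

$$\xi_k^2\le C(\xi_k+\xi_{k-1})\big(\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\big).$$

Using $\sqrt{ab}\le a/4+b$ and summing, we obtain

$$\sum_{k=j}^n\xi_k\le\xi_{j-1}+C\Delta_j^{1-\theta}\quad\text{if }x^j,\dots,x^n\in\mathcal O\text{ and }j\text{ is large}. \tag{9}$$

Also $\|x^{n+1}-x^j\|\le2\sum_{k=j}^n\xi_k+\xi_{n+1}$, and $\xi_{n+1}\le C\Delta_j^{1/2}$ by (6). Choose $j$ so that $\|x^j-\bar x\|$, $\xi_{j-1}$ and $\Delta_j$ are small. Induction on $n$ then shows that the iterates never leave $\mathcal O$. Hence $\sum_k\xi_k<\infty$ and $x^k\to\bar x$.

The gap $g$ is Lipschitz on the feasible set, and $g(x^k)\le\sqrt{MN}\,m_A(x^k)+g_k$. Thus $g(A^k,S^k)\le C(\xi_k+\xi_{k-1})$, which proves statement 1.

For the final assertion of the theorem, Lemma 1 gives $m(x^\star)=0$. Run the same induction with $\bar x=x^\star$ and $j=0$; it uses only that $\Delta_k$ is nonnegative and nonincreasing. By (5), $\Phi_0\le f(A^0,S^0)$, so $\Delta_0$ and $\|x^0-x^\star\|$ are small. The iterates thus stay near $x^\star$ and converge. The limit has $m=0$ by (7), and so it has value $f(x^\star)$ by (2).

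**Step 4: Linear Rate.** The following fact is proved in Appendix A.

**Fact 3.** *There is a null set $\mathcal Z$ such that, under the conditions of statement 2, inequality (2) holds at the limit with $\theta=1/2$.*

For large $k$, (8) and (6) then give $\Delta_{k+1}\le\Delta_k\le C(\Delta_{k-1}-\Delta_{k+1})$. Hence $\Delta_k$ decays geometrically, and so does $\xi_k\le C\Delta_k^{1/2}$. ∎

## 5 Non-Convergence under Saturation

The hypothesis of Theorem 1 cannot be removed, even after excluding a null set of data and starting points.

**Theorem 2.** *Fix any $\delta_A,\delta_S\ge0$, and consider plain CoSMF with $(M,M_{\rm M},L,L_{\rm H},N)=(6,2,5,4,4)$. There are a matrix $G$ and a nonempty, relatively open set of tuples $(F,Y_{\rm M},Y_{\rm H},A^0,S^0)$ with feasible $(A^0,S^0)$ for which the following hold, for every sequence $\alpha_k\in[0,1]$ and every way of breaking ties in the LO oracle.*

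1. *Every limit point of HiBCD is a global minimizer of (1).*
2. *The image $X^k=A^kS^k$ satisfies $\limsup_kX^k_{1,5}-\liminf_kX^k_{1,5}\ge1/10$.*

**Theorem 3.** *Let $\varphi(x)=x_1+\frac12(x_2^2+x_3^2)$ on $\mathbb R^4$, whose gradient is $1$-Lipschitz. There are a polytope $\mathcal P$ with eight vertices and a nonempty open set of starting points from which the FW iteration*

$$y^k\in\arg\min_{y\in\mathcal P}\langle\nabla\varphi(x^k),y\rangle,\qquad x^{k+1}=x^k+\Big(1\wedge\frac{\langle\nabla\varphi(x^k),x^k-y^k\rangle}{\|x^k-y^k\|^2}\Big)(y^k-x^k)$$

*does not converge, however ties are broken.*

### 5.1 A Hysteresis Lemma

Both examples have two parts. The first is a quantity $h$ on which the objective depends linearly to first order; it keeps the step size at order $h$. The second is an abundance vector $s\in\mathcal U^4$ of which only two linear measurements are seen, so that a whole segment of values of $s$ is optimal.

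After division by $h$, the residual of these measurements moves by nearly exact projections onto lines, as in the relaxation method of Motzkin and Schoenberg [12]. We arrange that it follows the vertex pattern $(1,3,4)$ or $(2,3,4)$, with a near tie between vertices 1 and 2. The projections fall slightly short, by an amount that depends on $s$, and this breaks the tie. Each pattern then moves $s$ until the other pattern takes over.

Define

$$z(s)=\frac{s_1}{s_1+s_2},\qquad \bar s(z)=\frac45\Big(z,\ 1-z,\ \frac{3+z}{20},\ \frac{2-z}{20}\Big).$$

Let $d(s)$ be either $s_1^2$ or $\|s\|^2$. In both cases $d(\bar s(z))$ is strictly increasing on $[\frac12,1]$. Set

$$(P_1,Q_1)=\Big(\frac{100}{17},\frac{25}{17}\Big),\quad(P_2,Q_2)=\Big(\frac{75}{13},\frac{50}{13}\Big),\quad\zeta_1=0.9,\quad\zeta_2=0.7 .$$

Since $Q_1\ne Q_2$, there are unique numbers $\epsilon,\tau$ with

$$\epsilon Q_i-5\tau=(P_i-Q_i)\,d(\bar s(\zeta_i)),\qquad i=1,2. \tag{10}$$

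For a small $\eta>0$, let $V\in\mathbb R^{2\times4}$ have the columns

$$v_3=\begin{bmatrix}1\\0\end{bmatrix},\quad v_4=\begin{bmatrix}\eta\epsilon\\1\end{bmatrix},\quad v_1=-\frac{4v_3+v_4}{20},\quad v_2=-(1+\eta\tau)\frac{3v_3+2v_4}{20}. \tag{11}$$

From here on, $O(\cdot)$ and $o(\cdot)$ refer to $\eta\to0$ and are uniform in $k$.

**Lemma 2.** *Consider a sequence $(h_k,s^k,w^k)\in\mathbb R\times\mathcal U^4\times\mathbb R^2$ with*

$$0<h_0<\eta^3,\qquad\|w^0-\mathbf 1\|<\eta,\qquad z(s^0)>0.6. \tag{12}$$

*Suppose that, whenever $\|w^j\|\le7$ for all $j\le k$, step $k$ selects an index $i$ and maps $(h,s,w)$ to $(h^+,s^+,w^+)$ as follows, where $\omega=(1-\langle w,v_i\rangle)/\|v_i\|^2$.*

- *(a) $Vs=O(\eta)$ and $\langle w,v_i\rangle\le\min_j\langle w,v_j\rangle+O(\eta^2)$.*
- *(b) $h^+=(1-\gamma)h$ and $s^+=(1-\gamma)s+\gamma e_i$, where $\gamma=h(\omega+O(\eta))$.*
- *(c) $w^+=w+\omega v_i+O(\eta)$ if $i\in\{1,2\}$, and $w^+=w+(1-\eta d(s))\,\omega v_i+O(\eta^2)$ if $i\in\{3,4\}$.*

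*If $\eta$ is small enough in terms of the implied constants, then $\|w^k\|\le7$ for all $k$, $h_k\to0$, and $\limsup_k s_1^k-\liminf_k s_1^k\ge1/10$.*

The proof is given in Appendix B.

### 5.2 Proof of Theorem 3

Take $d(s)=s_1^2$ and

$$\mathcal P=\{(h,Vs,\sqrt\eta\,s_1)\mid h\in[0,1],\ s\in\mathcal U^4\}.$$

This is a prism over a tetrahedron, with coordinates $(h,s)$. Put $w=Vs/h$. The conditions (12) hold on a nonempty open set.

The oracle returns a vertex with $h=0$ and $s=e_i$, where $i$ minimizes $\langle w,v_i\rangle$. This gives (a). For $\|w\|\le7$ the step size is

$$\gamma=\frac{h(1-\langle w,v_i\rangle)+h^2\|w\|^2}{h^2+\|v_i-hw\|^2+\eta\,((e_i)_1-s_1)^2},$$

which gives (b). We have exactly $w^+=w+(\gamma/h^+)v_i$. For $i=3,4$ the denominator above is $\|v_i\|^2(1+\eta s_1^2)+O(\eta^2)$, so (c) holds too. By Lemma 2, the coordinate $\sqrt\eta\,s_1^k$ does not converge. ∎

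### 5.3 Proof of Theorem 2

Here $d(s)=\|s\|^2$, and the shortfall in (c) is produced by the FPG step.

**Step 1: The Instance.** Fix any $\mu\in(0,1]$; implied constants may depend on it. Let $W=\mathbf 1\mathbf 1^\top-2I_4$ and $A^\circ=[I_4;\ \frac12\mathbf 1\mathbf 1^\top+\frac14V]$. Set $G=[I_4;0]$. Let $(F,Y_{\rm M},Y_{\rm H})$ be any triple at distance less than $\eta^4$ from

$$F^\circ=\sqrt\eta\,[\,0\ \ I_2\,],\qquad Y^\circ_{\rm M}=[\,F^\circ A^\circ\ \ \tfrac{\sqrt\eta}2\mathbf 1\,],\qquad Y^\circ_{\rm H}=A^\circ-\mu[W;0].$$

These data describe four pure pixels and one mixed pixel, with noise of size $\mu$ in $Y_{\rm H}$. Multiplying $F,G,Y_{\rm M},Y_{\rm H}$ by $t$ has the same effect on HiBCD as dividing $\delta_A,\delta_S$ by $t^2$. We may therefore assume that $\delta_A\le1$ and $\delta_S\le\eta^4$.

Write $A=[U;T]$ with $T\in\mathbb R^{2\times4}$, and $S=[\,I+E\ \ s\,]$. Let $y$ be the last column of $Y_{\rm M}$. Then

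$$f=p(A,E)+\tfrac\eta2\|r(A,s)\|^2,\qquad r(A,s)=(FAs-y)/\sqrt\eta,$$

where $p$ collects the terms of the first four pixels.

For $\|E\|\le\eta$, the Hessian of $p$ in $T$ is the identity plus $O(\eta)$. Let $T(E)$ minimize $p([I;T],E)$ over all $T$, and put $A(E)=[I;T(E)]$. This map has Lipschitz constant $O(1)$, and $A(0)=A^\circ+O(\eta^4)$. Consequently,

$$4r(A(0),e_j)=v_j+O(\eta^3),\qquad\Lambda:=\nabla_Ep(A(0),0)=\mu W+O(\eta^4). \tag{13}$$

Define

$$h_k=\frac{16}\eta\langle\Lambda,E^k\rangle,\qquad r^k=r(A(E^k),s^k),\qquad w^k=\frac{4(1-\eta\|s^k\|^2)\,r^k}{h_k}.$$

For feasible $S$ we have $\langle W,E\rangle=\sum_{i,j}|E_{ij}|$, so $E^k=O(\eta h_k)$.

We require the starting point to satisfy (12) and $\|A^0-A(E^0)\|<\eta h_0$. These conditions are open jointly in the data and the starting point. To meet them, first choose a small $E^0\ne0$. Then solve for $s^0$ near the positive vector $\bar s(0.8)$, which is possible since $v_2,v_3,v_4$ are affinely independent, uniformly in $\eta$. Finally take $A^0=A(E^0)$.

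We verify (a)–(c) by induction on $k$, assuming $\|w^j\|\le7$ for $j\le k$. The induction also carries the relation $E^{k+1}=(1-\gamma_k)E^k$ and estimate (14) below. We write $h=h_k$, $s=s^k$ and $w=w^k$.

**Step 2: The FPG Update.** We claim that

$$A^{k+1}=A(E^k)+[0;B],\qquad B=-\eta\,r^ks^\top+O(\eta^2h),\qquad\|B\|\le2\eta h. \tag{14}$$

In each of the two preceding steps, $h$ changed by a factor $1-O(h)$ and $E$ changed by $O(\eta h^2)$. The last bound in (14) for those steps, or the initial condition, therefore gives $\|A^k_{\sf ex}-A(E^k)\|\le7\eta h$. This holds for any $\alpha_k\in[0,1]$.

We have $\beta_k=1+O(\eta)$, and at $(A^k_{\sf ex},S^k)$,

$$\nabla_Uf=\mu W+O(\eta),\qquad\nabla_Tf=T^k_{\sf ex}-T(E^k)+\eta\,r^ks^\top+O(\eta^2h).$$

The matrix $W$ has $-1$ on the diagonal and $+1$ elsewhere, so the projection returns $U^{k+1}=I$. The block $T$ stays near $\frac12\mathbf 1\mathbf 1^\top+\frac14V$, where the projection is inactive. This gives the formula for $B$. The bound $\|B\|\le2\eta h$ follows from $\|r^k\|\le7h/(4(1-\eta))$.

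By (14), the residual seen by the FW step satisfies

$$4r(A^{k+1},s)=4(1-\eta\|s\|^2)r^k+O(\eta^2h)=h\,(w+O(\eta^2)). \tag{15}$$

**Step 3: The FW Update.** The gradient in the first four columns of $S$ is $\Lambda+O(\eta h)$. The oracle thus returns $I$ there, and both $E$ and $h$ are multiplied by $1-\gamma_k$.

Up to a term independent of $j$, entry $j$ of $\nabla_sf$ equals

$$\eta\,\langle r(A^{k+1},s),r(A^{k+1},e_j)\rangle=\frac{\eta h}{16}\big(\langle w,v_j\rangle+O(\eta^2)\big),$$

by (13)–(15). Since also $Vs=4r^k+O(\eta^3)$, condition (a) holds.

If $e_i$ is the selected vertex, the numerator and denominator in (4) are

$$\frac{\eta h}{16}\big(1-\langle w,v_i\rangle+O(\eta^2)\big)\quad\text{and}\quad\frac\eta{16}\big(\|v_i\|^2+O(\eta^3)\big).$$

Hence $\gamma_k=h(\omega+O(\eta^2))$, which gives (b).

Finally, $r$ is affine in $s$, and $A(E^{k+1})-A(E^k)=O(\eta h^2)$. Therefore

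$$\frac{4r^{k+1}}{h_{k+1}}=\frac{4r^k}{h_k}+\omega v_i+O(\eta^2).$$

Multiplying by $1-\eta\|s^{k+1}\|^2=1-\eta\|s\|^2+O(\eta h)$ gives (c).

**Step 4: Combining the Steps.** Since $X^k_{1,5}=s^k_1$ for $k\ge1$, Lemma 2 gives statement 2. It also gives $h_k\to0$, so $E^k\to0$, $A^k\to A(0)$ and $r^k\to0$.

The term $p$ is a convex function of the first four columns of $X$, and these lie in $[0,1]^{6\times4}$ at every feasible point. At $A(0)$ the gradient of this function is $[\mu W+O(\eta);0]$, so $A(0)$ minimizes it over that box. The other term of $f$ tends to zero. This proves statement 1. ∎

## 6 Conclusion

We studied whether the iterates of HiBCD converge. While the endmembers are unsaturated, the FPG block removes the zigzag of the FW block, and the iterates converge, generically at a linear rate when the limit is regular. Under saturation, the objective value can tend to its global minimum while the image keeps oscillating. The Łojasiewicz inequality alone thus does not imply convergence of FW iterates, even for convex quadratics on polytopes.

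The open sets that we construct are small, and we make no claim about how often the oscillation occurs on real images. We also leave open whether Theorem 3 has a counterpart for exact line search; Theorem 2 covers that rule, but uses the motion of the second block.

## Appendix

### A. Proof of Fact 3

Let $\Psi(A,S)=(FAS,ASG)$. We consider it on the open subset of $\{(A,S)\mid\mathbf 1^\top S=\mathbf 1^\top\}$ where the rank conditions of regularity hold, and first show that it has constant rank there.

A direction $(B,D)$ lies in the kernel of its differential if and only if

$$\mathbf 1^\top D=0,\qquad(BS+AD)G=0,\qquad F(BS+AD)=0 .$$

With $\hat A=[A;\mathbf 1^\top]$, the first two equations give $[B;0]SG+\hat ADG=0$. Multiplying by a right inverse of $SG$ shows that $[B;0]=-\hat AH$ for some $H\in\mathbb R^{N\times N}$. This $H$ is unique, since $\hat A$ is injective, and it satisfies $\mathbf 1^\top H=0$.

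In terms of $D'=D-HS$, the equations become $D'G=0$ and $[FA;\mathbf 1^\top]D'=0$. Conversely, every such pair $(H,D')$ gives a kernel element. The kernel therefore has the constant dimension

$$N(N-1)+(L-{\rm rank}\,G)\big(N-{\rm rank}[FA;\mathbf 1^\top]\big).$$

By the constant rank theorem, the domain is covered by countably many open sets, on each of which $\Psi$ is a submersion onto a submanifold $\mathcal M_j$. Let $\mathcal Z$ be the union of the null sets that Fact 2 assigns to the $\mathcal M_j$.

Near the limit $\bar x$ the box is inactive, so $m=\|\nabla f\|$, with the gradient taken in the affine space. We have $f=\psi\circ\Psi$, where $\psi$ is half the squared distance to $(Y_{\rm M},Y_{\rm H})$ on some $\mathcal M_j$. Since $\Psi$ is a submersion, $\|\nabla f\|\ge c\|({\rm grad}\,\psi)\circ\Psi\|$ near $\bar x$. In particular, $\Psi(\bar x)$ is a critical point of $\psi$.

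This critical point is nondegenerate if the data lie outside $\mathcal Z$. It is also nondegenerate if the fit is exact, since the Hessian is then the identity. Near a nondegenerate critical point, $|\psi-\psi(\Psi(\bar x))|\le C\|{\rm grad}\,\psi\|^2$. This gives (2) with $\theta=1/2$. ∎

### B. Proof of Lemma 2

By (a) and (11), $s_3=(4s_1+3s_2)/20+o(1)$ and $s_4=(s_1+2s_2)/20+o(1)$. Hence $s=\bar s(z(s))+o(1)$.

Say that $w$ is *at rest* if $\|w-\mathbf 1\|\le\sqrt\eta$. This holds initially. We follow three steps from a state at rest.

*First step.* The scores $\langle w,v_j\rangle$ are $(-\frac14,-\frac14,1,1)+o(1)$, so some $i\in\{1,2\}$ is selected. Up to $o(1)$, we have $\omega=500/17$ for $i=1$ and $\omega=500/13$ for $i=2$. By (c), the new residual is $(1-P_i,\,1-Q_i)+o(1)$, that is,

$$\Big(-\frac{83}{17},-\frac8{17}\Big)+o(1)\quad\text{or}\quad\Big(-\frac{62}{13},-\frac{37}{13}\Big)+o(1).$$

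*Second step.* The scores of $v_1,v_2$ are now positive, and that of $v_3$ is the smallest by a fixed margin. So index 3 is selected. Afterwards $w=(1,1-Q_i)+o(1)$, and (c) gives

$$\langle w,v_3\rangle=1-\eta dP_i+o(\eta).$$

Here $d=d(\bar s(z))$, where $z$ is the value of $z(s)$ after the first step. Steps toward $e_3$ and $e_4$ do not change $z(s)$.

*Third step.* The score of $v_4$ is at most $-\frac8{17}+o(1)$, and all others are at least $-\frac15-o(1)$. So index 4 is selected. Since $\langle v_3,v_4\rangle=\eta\epsilon$, afterwards

$$\langle w,v_4\rangle=1-\eta dQ_i+o(\eta),\qquad\langle w,v_3\rangle=1-\eta dP_i+\eta\epsilon Q_i+o(\eta).$$

Thus $w=\mathbf 1+O(\eta)$ is again at rest, and $\|w\|\le7$ throughout. By induction, the sequence consists of cycles $(i,3,4)$; call $i$ the type of the cycle. In every step $1\le\gamma/h\le40$. Hence $1/h_k$ grows by at least one per step, and $h_k\to0$.

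At the end of a cycle of type $i$, (11) and (10) give

$$\begin{aligned}\langle w,v_1-v_2\rangle&=\tfrac1{20}\langle w,v_4-v_3\rangle+\tfrac14\eta\tau+o(\eta)\\&=\tfrac\eta{20}(P_i-Q_i)\big[d(\bar s(z))-d(\bar s(\zeta_i))\big]+o(\eta).\end{aligned}$$

We have $P_i>Q_i$, and the tolerance in (a) is only $O(\eta^2)$. So, for small $\eta$ and $z\ge\frac12$, a cycle of type $i$ is followed by

$$\text{type 1 if }z\le\zeta_i-0.01,\qquad\text{type 2 if }z\ge\zeta_i+0.01. \tag{16}$$

The value of $z$ changes by $O(\eta^3)$ per cycle, and it decreases only in cycles of type 2. After the first cycle, (16) allows such a cycle only when $z>0.69$. Since $z(s^0)>0.6$, induction gives $z\ge\frac12$ at all times.

Both types occur infinitely often. If type 1 occurred only finitely often, $s^k_1$ would eventually be proportional to $h_k$, forcing $z\to0$. If type 2 occurred only finitely often, then likewise $z\to1$, contradicting (16).

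The type therefore switches infinitely often in both directions. By (16), each switch from 1 to 2 has $z>0.89$, and each switch from 2 to 1 has $z<0.71$. Since $s_1=\frac45z+o(1)$,

$$\limsup_k s_1^k-\liminf_k s_1^k\ge0.144-o(1)\ge\tfrac1{10}.\qquad∎$$
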